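# Step-Size-Free Stability and a Sharp Step-Size Threshold of the Projection Neural Network for Two Classes of Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hu and Wang proved that the projection neural network is exponentially stable for every step size $\alpha$ when its mapping is $L$-Lipschitz and strongly pseudomonotone with modulus $\gamma>2L$. No mapping meets this condition on a convex set of dimension two or more, and later results require $\alpha<4\gamma/L^2$. We ask how much of the step-size-free conclusion is true for trajectories starting in the feasible set. For continuously differentiable strongly pseudomonotone mappings, we prove Lyapunov stability and exponential convergence for every $\alpha$ if $L\le1.05\gamma$ or, more generally, if the skew part of the Jacobian is sufficiently small. For monotone mappings multiplied by a locally Lipschitz function with positive lower and upper bounds, we determine the exact dimension-independent threshold. If $\alpha L<1$, the network is Lyapunov stable, and it converges under strict pseudomonotonicity. For every $\alpha L>1$, this class contains strongly pseudomonotone mappings that produce periodic orbits in $R^4$ and exponentially divergent trajectories in $R^5$.

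**Index Terms**—Exponential stability, projection neural network, pseudomonotone variational inequality, regularized gap function, step size.

## I. INTRODUCTION

The projection neural network [2]–[4] solves a variational inequality (VI) with one copy of the mapping and one projection. Hu and Wang [1] extended its theory from monotone to pseudomonotone mappings. None of their stability theorems restricts the step size $\alpha$, which matters when $\alpha$ is an amplifier gain and the constants of the problem are unknown.

For strongly pseudomonotone mappings with an asymmetric Jacobian, their result assumes that the modulus $\gamma$ exceeds twice the Lipschitz constant $L$. An elementary argument, given below, shows that $\gamma\le L$ on every feasible set of dimension at least two. Later work avoids this hypothesis by restricting the step. Ha, Strodiot, and Vuong [5] proved exponential stability for $\alpha<2\gamma/L^2$, and the recent analysis in [6] uses $\alpha<4\gamma/L^2$. The bound $\alpha L<1$, which does not involve $\gamma$, is known for the forward–backward–forward system [7], but that system evaluates the mapping twice.

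*Does the original network need a small step at all, and if so, how small?* We give three answers.

1. No restriction is needed for a continuously differentiable strongly pseudomonotone mapping whose Jacobian is nearly symmetric. This includes every such mapping with $L\le1.05\gamma$.
2. For the positive multiples of monotone mappings in Definition 3, $\alpha L<1$ ensures Lyapunov stability, and convergence under strict pseudomonotonicity.
3. The constant $1$ is optimal for that class in dimension four and higher, even under strong pseudomonotonicity.

Our proofs use Fukushima's regularized gap function [8]. Adding it to a squared distance is a standard device for monotone mappings [3], [4]. Without monotonicity it can increase along trajectories, and we compensate by multiplying it by a weight.

Section II contains the preliminaries. Section III proves the first answer, and Section IV proves the other two. Section V gives examples, and Section VI states what remains open.

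## II. PROBLEM FORMULATION AND PRELIMINARIES

Let $\Omega\subset R^n$ be closed and convex, and let $F$ be $L$-Lipschitz on $\Omega$. We assume that the set $\Omega^*$ of points $x^*\in\Omega$ satisfying

$$F(x^*)^T(x-x^*)\ge0\qquad\forall x\in\Omega$$

is nonempty. The projection neural network is

$$\frac{dx}{dt}=d(x):=P_\Omega(x-\alpha F(x))-x,\qquad x(0)=x_0\in\Omega. \tag{1}$$

The time constant $\lambda$ of [1] has been set to one. System (1) has a unique global solution, which remains in $\Omega$ [3], and its equilibria are the points of $\Omega^*$. Throughout, "global" refers to all initial points in $\Omega$.

*Definition 1:* The mapping $F$ is pseudomonotone on $\Omega$ if, for distinct $x,y\in\Omega$,

$$F(x)^T(y-x)\ge0\ \Longrightarrow\ F(y)^T(y-x)\ge0.$$

It is strictly pseudomonotone if the last inequality is strict. It is strongly pseudomonotone with modulus $\gamma>0$ if the last zero can be replaced by $\gamma\|y-x\|^2$.

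*Definition 2:* Network (1) is called globally exponentially stable at $x^*$ if

$$\|x(t)-x^*\|\le c(x_0)e^{-\beta t},$$

where $\beta>0$ is independent of $x_0$ and $c(x_0)\to0$ as $x_0\to x^*$. We do not require $c(x_0)$ to be linear in $\|x_0-x^*\|$.

For $x\in\Omega$, put

$$p=-F(x)^Td,\qquad m=p-\frac{\|d\|^2}{\alpha},$$

$$g=\max_{y\in\Omega}\Big\{F(x)^T(x-y)-\frac{\|x-y\|^2}{2\alpha}\Big\}.$$

The gap function $g$ is continuous and vanishes on $\Omega^*$. A dot denotes differentiation along (1). The following identities are standard.

*Lemma 1:* We have $m\ge0$ and

$$g=m+\frac{\|d\|^2}{2\alpha}=\frac{p+m}{2},\qquad \frac p2\le g\le p. \tag{2}$$

For $x^*\in\Omega^*$ and almost every $t$,

$$\frac{d}{dt}\frac{\|x-x^*\|^2}{2}\le\alpha m-\alpha F(x)^T(x-x^*), \tag{3}$$

$$\dot g=-m-d^T\dot F. \tag{4}$$

*Proof:* The projection satisfies $(d+\alpha F)^T(v-x-d)\ge0$ for all $v\in\Omega$. Taking $v=x$ gives $m\ge0$, and taking $v=x^*$ gives (3). The maximum defining $g$ is attained at $x+d$, which gives (2). Finally,

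$$g=\frac\alpha2\|F\|^2-\frac1{2\alpha}\operatorname{dist}^2(x-\alpha F,\Omega).$$

Hence $\dot g=\alpha F^T\dot F+\alpha^{-1}(d+\alpha F)^T(d-\alpha\dot F)$, which is (4). $\square$

*Remark 1:* We may work in the affine hull of $\Omega$ and replace $F$ by its tangential component. This changes neither (1) nor Definition 1. It does not increase $L$ or the norm of the skew part of $\nabla F$. Thus, in Section III, we may assume that $\Omega$ has nonempty interior.

## III. STRONGLY PSEUDOMONOTONE VARIATIONAL INEQUALITIES

### A. Existing Stability Results

Two earlier statements allow every step size.

- Noor [9] claimed that pseudomonotonicity and Lipschitz continuity imply both Lyapunov stability and convergence. Hu and Wang disproved convergence. Their counterexample is monotone and Lyapunov stable, so it leaves the other assertion untouched. Theorem 3 disproves that assertion.
- Theorem 4 of [1] gives exponential stability for strongly pseudomonotone mappings with $\gamma>2L$.

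The next lemma shows that the second hypothesis is empty in dimension two and higher. For continuously differentiable $F$, write

$$\sigma=\sup_{x\in\Omega}\tfrac12\|\nabla F(x)-\nabla F(x)^T\|.$$

*Lemma 2:* Let $n\ge2$, let $\Omega$ have nonempty interior, and let $F$ be strongly pseudomonotone with modulus $\gamma$. Then $\gamma\le L$. If $F$ is also continuously differentiable and $\tau=\sqrt{L^2-\gamma^2}$, then $\sigma\le\tau$. Moreover, whenever $F(x)\ne0$, every vector $d$ satisfies

$$d^T\nabla F(x)d\ge\gamma\|d\|^2-2\tau\|d\|q-(L+\gamma)q^2,\qquad q=\frac{|F(x)^Td|}{\|F(x)\|}. \tag{5}$$

*Proof:* Let $x$ be an interior point and $v$ a unit vector orthogonal to $F(x)$. For small $s>0$, strong pseudomonotonicity gives

$$(F(x+sv)-F(x))^Tv\ge\gamma s.$$

Thus $\gamma\le L$. In the differentiable case, $M=\nabla F(x)$ satisfies $v^TMv\ge\gamma$ and $\|M\|\le L$. Therefore, for every unit vector $w\perp v$,

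$$|w^TMv|\le\tau,\qquad |v^TMw|\le\tau.$$

Every two-dimensional subspace has such an orthonormal basis $v,w$, and $|w^T(M-M^T)v|$ depends only on the subspace. Hence $\|M-M^T\|\le2\tau$.

For (5), write $d=av+bw$ with $w=F(x)/\|F(x)\|$. Then $d^TMd\ge\gamma a^2-2\tau|ab|-Lb^2$, where $|b|=q$ and $a^2=\|d\|^2-q^2$. Boundary points follow by continuity. $\square$

*Remark 2:* The proof of [1, Th. 4] applies strong pseudomonotonicity only to pairs containing $x^*$. It remains meaningful under that one-point hypothesis.

### B. Nearly Symmetric Jacobian Matrix of $F$

In the symmetric case, Hu and Wang use a line integral of $F$ as a potential. We use a power of the same integral as a weight. The choice resembles the classical convexification of a pseudoconvex function by a rapidly increasing transformation [10].

*Theorem 1:* Let $F$ be continuously differentiable, $L$-Lipschitz, and strongly pseudomonotone on $\Omega$ with modulus $\gamma\le L$. If

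$$8\sigma^2L^3\le\gamma^5, \tag{6}$$

then (1) is globally exponentially stable for every $\alpha>0$. One may take

$$\beta=\frac{\min\{1,\alpha\gamma/30\}}{18(L/\gamma)^3+2}.$$

*Proof:* Replacing $(F,\alpha)$ by $(F/\gamma,\alpha\gamma)$, we assume $\gamma=1$. Inequality (5) is available in every dimension, since it is immediate when $n=1$.

Let $x^*$ be the unique solution. Put $u=x-x^*$, $r=\|u\|$, $f=\|F(x)\|$, $D=\|d\|$, and

$$V(x)=\int_0^1F(x^*+su)^Tu\,ds.$$

The integrand lies between $sr^2$ and $fr+L(1-s)r^2$. Consequently,

$$r\le f,\qquad \frac{r^2}{2}\le V\le fr+\frac{Lr^2}{2}\le\frac{3L}{2}f^2. \tag{7}$$

Differentiation and integration by parts give

$$\nabla V(x)=F(x)+\int_0^1s\,(\nabla F^T-\nabla F)(x^*+su)\,u\,ds.$$

Hence $\dot V\le-p+\sigma rD$.

Consider the Lyapunov function

$$W=gV^k,\qquad k=9L^3.$$

For $x\ne x^*$, relations (4) and (5) yield $\dot W\le-V^k(m+Z)$, where $q=p/f$ and

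$$Z=D^2-2\tau Dq-(L+1)q^2+\frac{kg}{V}(p-\sigma rD).$$

Define

$$Q_K(y)=D^2-2\tau Dy-(L+1)y^2+Ky(y-\sigma D).$$

*Case 1)* Suppose $p\le\sigma rD$. By (2) and (7), $g/V\le2p/r^2$ and $q\le p/r$. Therefore $Z\ge Q_{18L^3}(p/r)$.

*Case 2)* Suppose $p>\sigma rD$. By (2) and (7), $g/V\ge p/(3Lf^2)$ and $r/f\le1$. Therefore $Z\ge Q_{3L^2}(q)$.

Both values of $K$ exceed $L+1$. Completing the square and using $\tau^2=L^2-1$ gives

$$\min_yQ_K(y)=\frac{KD^2}{K-L-1}\left(1-\frac{L^2+L}{K}-\tau\sigma-\frac{K\sigma^2}{4}\right). \tag{8}$$

By (6),

$$\tau^2\sigma^2\le\frac{L^{-1}-L^{-3}}8\le\frac1{12\sqrt3}<0.22^2.$$

For $K=3L^2$, the factor in parentheses in (8) is at least $1-\frac23-0.22-\frac3{32}$. For $K=18L^3$, it is at least $1-\frac19-0.22-\frac9{16}$. Both numbers exceed $1/60$. Thus, by (2),

$$\dot W\le-V^k\Big(m+\frac{D^2}{60}\Big)\le-\min\{1,\alpha/30\}\,W.$$

Taking $y=x-\min\{1,\alpha\}u$ in the definition of $g$ gives $g\ge\min\{1,\alpha\}r^2/2$. It follows that

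$$\min\{1,\alpha\}\Big(\frac{r(t)^2}{2}\Big)^{k+1}\le W(x_0)e^{-\min\{1,\alpha/30\}t}.$$

Since $W$ is continuous and vanishes at $x^*$, the theorem follows. $\square$

*Corollary 1:* Let $F$ be continuously differentiable, $L$-Lipschitz, and strongly pseudomonotone on $\Omega$ with modulus $\gamma$. If $L\le1.05\gamma$, then (1) is globally exponentially stable for every $\alpha>0$.

*Proof:* Enlarge $L$ to $1.05\gamma$ and apply Remark 1. In dimension one, $\sigma=0$. Otherwise, Lemma 2 gives

$$8\sigma^2L^3\le8(1.05^2-1)(1.05)^3\gamma^5<\gamma^5.\qquad\square$$

*Remark 3:* For a symmetric Jacobian, (6) holds automatically. For Lipschitz mappings, Theorem 1 therefore also dispenses with the growth condition in [1, Th. 3].

## IV. SCALED MONOTONE VARIATIONAL INEQUALITIES

*Definition 3:* The mapping $F$ is *scaled monotone* on $\Omega$ if $F=\mu G$, where $G$ is monotone on $\Omega$, the scalar function $\mu$ satisfies $0<\mu_1\le\mu(x)\le\mu_2<\infty$, and $\mu$ is locally Lipschitz on $\Omega\setminus\Omega^*$.

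Such a mapping is pseudomonotone. It is strongly pseudomonotone whenever $G$ is strongly monotone. This construction supplies standard pseudomonotone test problems [6], [7].

For such $F$, network (1) is the network for $G$ with the state-dependent step $\alpha\mu(x)$. More general state-dependent metrics are studied in [11], where local exponential convergence is obtained from a contraction estimate. Below, $L$ always denotes the Lipschitz constant of $F$ itself.

### A. Stability for $\alpha L<1$

*Theorem 2:* Let $F$ be $L$-Lipschitz and scaled monotone on $\Omega$, and let $\alpha L<1$. Then the following hold.

1. Every trajectory of (1) is bounded, and every solution of the VI is Lyapunov stable.
2. If $F$ is strictly pseudomonotone, then (1) is globally asymptotically stable.
3. If $F$ is strongly pseudomonotone, then (1) is globally exponentially stable.

If $\mu$ is concave, these conclusions hold for every $\alpha>0$.

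*Proof:* By uniqueness, a nonconstant trajectory never meets $\Omega^*$. Along it, $p>0$, and both $\mu$ and $G$ are locally Lipschitz in time. Put $\rho=\dot\mu/\mu$.

Monotonicity gives $d^T\dot G\ge0$ almost everywhere. Since $\dot F=\rho F+\mu\dot G$,

$$-\rho p\le d^T\dot F\le L\|d\|^2\le\alpha Lp. \tag{9}$$

Thus $1+\rho\ge\theta$ with $\theta=1-\alpha L>0$. If instead $\mu$ is concave, then $\dot\mu\ge\mu(x+d)-\mu(x)$, so $1+\rho\ge\theta$ with $\theta=\mu_1/\mu_2$.

In both cases, (2), (4), and the first inequality in (9) give

$$\frac d{dt}\frac g{\mu^2}
=\frac{-m-d^T\dot F-\rho(p+m)}{\mu^2}
\le-\frac{(1+\rho)m}{\mu^2}
\le-\frac{\theta m}{\mu_2^2}.$$

Fix $x^*\in\Omega^*$, put $r=\|x-x^*\|$, and define

$$W=\frac{r^2}2+\frac{2\alpha\mu_2^2}{\theta}\,\frac g{\mu^2}.$$

By (3) and pseudomonotonicity,

$$\dot W\le-\alpha\big[F(x)^T(x-x^*)+m\big]\le0. \tag{10}$$

Also, $r^2/2\le W\le r^2/2+Cg$ for a constant $C$. This proves 1).

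Under strict pseudomonotonicity, $F(x)^T(x-x^*)>0$ for $x\ne x^*$. By (10), this quantity is integrable along the bounded trajectory. Hence $x(t_j)\to x^*$ for some $t_j\to\infty$. Then $W(x(t_j))\to0$, and the monotonicity of $W$ proves 2).

Finally, $d$ is $(2+\alpha L)$-Lipschitz and vanishes at $x^*$. By (2), $W\le C'(r^2+m)$ for a constant $C'$. Under strong pseudomonotonicity, (10) gives $\dot W\le-\alpha(\gamma r^2+m)$, which proves 3). $\square$

### B. Instability for $\alpha L>1$

The preceding proof fails when $\mu$ decreases faster than $e^{-t}$ while a constraint is active. We now make this happen with $\alpha L$ arbitrarily close to one.

The construction uses a small fast rotation that repeatedly approaches a constraint. A large slow rotation serves as a clock for $\mu$. Their leading contributions to the Jacobian act on orthogonal subspaces, so their norms do not add.

*Theorem 3:* Let $\alpha,L>0$ satisfy $\alpha L>1$. In each of the following cases there is an $L$-Lipschitz scaled monotone mapping $F(x)=\mu(x)Gx$ on $\Omega$, with $G+G^T$ positive definite. In particular, $F$ is strongly pseudomonotone, and the unique solution is $x^*=0$.

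1. The set $\Omega$ is a polyhedral cone in $R^5$, and (1) has exponentially divergent trajectories starting arbitrarily close to $x^*$.
2. The set $\Omega$ is a bounded box in $R^4$, $F$ is continuously differentiable, and (1) has a nonconstant periodic trajectory.

*Proof:* By scaling $F$, assume $\alpha=1$. Fix

$$1<h<\ell<\min\{L,2\}.$$

We prove 1) in Steps 1–5 and then modify the construction for 2).

*Step 1) A step-size profile.* On $(0,\pi)$, let

$$A_0(s)=\frac{h+\cos s}{\sin s}.$$

This function is positive and convex, because

$$A_0''(s)=\frac{h+2\cos s+h\cos^2s}{\sin^3s}>0.$$

It satisfies $A_0(\pi/2)=h$ and $A_0'(\pi/2)=-1$, and it attains its minimum at some $s_2\in(\pi/2,\pi)$. Choose $s_1\in(0,\pi/2)$ so that $A_0<\ell$ and $|A_0'|<\ell$ on $[s_1,s_2]$.

Extend $A_0|_{[s_1,s_2]}$ to a $2\pi$-periodic $C^1$ function $a_0$ as follows.

- Keep it constant on $[s_2,\pi]$.
- On $[\pi,2\pi]$, raise it along a half cosine wave to a value slightly above $A_0(s_1)$ and below $\ell$. The slope is less than one.
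- On $[2\pi,2\pi+s_1]$, use a concave arc with initial slope zero, final value $A_0(s_1)$, and final slope $A_0'(s_1)$.

Then $0<a_0<\ell$ and $|a_0'|<\ell$. On $(0,s_1]$, the common tangent at $s_1$ separates the concave function $a_0$ from the convex function $A_0$. Hence $a_0\le A_0$ on $(0,\pi)$, and

$$h+\cos s-a_0(s)\sin s\ge0\qquad\forall s. \tag{11}$$

Equality holds on $[s_1,s_2]$. Modulo $2\pi$, the equality set is a compact subset of $(0,\pi)$.

*Step 2) A forced linear system.* Let $N$ be a large integer, $\delta=N^{-2}$, and $T=2\pi N$. A further parameter $\varepsilon>0$ will be taken sufficiently small after $N$ is fixed.

Choose a smooth, nonzero, $T$-periodic function $w\ge0$ supported in $[s_1,\pi/2]+T\mathbb Z$. For $0\le\omega\le1$, the number

$$\hat w(\omega)=\frac1T\int_0^Tw(s)e^{-i\omega s}\,ds$$

has positive real part.

Identify $R^5$ with $\mathbb C\times\mathbb C\times R$, carrying the real inner product, and write $x=(X,z,H)$. Set $\nu=(\varepsilon,1,h\delta)$ and

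$$B=\operatorname{diag}\Big(\varepsilon^2\hat w(1/N)-\frac iN,\ \ \frac{\varepsilon\hat w(1)}\delta-i,\ \ \varepsilon h\delta\,\hat w(0)\Big).$$

Let $\xi$ be the $T$-periodic solution of $\xi'=-B\xi+\varepsilon w\nu$. Each component solves an equation

$$\zeta'=\big(i\omega-\eta\hat w(\omega)/R_0\big)\zeta+\eta w,$$

where $(\omega,\eta,R_0)$ is $(1/N,\varepsilon^2,1)$, $(1,\varepsilon,\delta)$, or $(0,\varepsilon h\delta,1)$. Since $e^{i\omega T}=1$,

$$\zeta(s)=\frac{\eta}{1-e^{-\eta\hat w(\omega)T/R_0}}\int_0^Te^{(i\omega-\eta\hat w(\omega)/R_0)v}\,w(s-v)\,dv.$$

As $\varepsilon\to0$, this tends to $R_0e^{i\omega s}$ in $C^2$. Thus

$$\xi(s)\longrightarrow(e^{is/N},\ \delta e^{is},\ 1)\quad\text{in }C^2. \tag{12}$$

Let $2c>0$ be the smallest real part of a diagonal entry of $B$, so that $c\to0$ with $\varepsilon$. Put $G=B-cI$ and $x(s)=e^{cs}\xi(s)$. Then $G+G^T$ is positive definite, and

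$$x'=-Gx+\varepsilon e^{cs}w\nu. \tag{13}$$

*Step 3) Producing the forcing by projection.* By (12), $\nu^T\xi\to\delta(h+\cos s)$ in $C^2$. Hence the $T$-periodic ratio

$$A=-\frac{\nu^Tx}{\nu^Tx'}=-\frac{\nu^T\xi}{\nu^T(\xi'+c\xi)}$$

tends to $A_0$ in $C^1$ on compact subsets of $(0,\pi)+2\pi\mathbb Z$, where $A_0$ is extended periodically.

Choose a smooth $2\pi$-periodic cutoff $\varphi$ supported in that set and equal to one near the equality set of (11). Define

$$a=a_0+\varphi\,(A-A_0),\qquad y=x+ax'.$$

Then $a$ is $T$-periodic and tends to $a_0$ in $C^1$. Where $\varphi=1$,

$$\nu^Ty=(-\nu^Tx')(A_0-a_0)\ge0,$$

with equality on the support of $w$. Elsewhere the left side of (11) is bounded away from zero, so $\nu^Ty>0$ for small $\varepsilon$.

Let

$$\Omega=\{x:\ \nu^Tx\ge0,\ \ |\operatorname{Re}X|,|\operatorname{Im}X|\le3H,\ \ |\operatorname{Re}z|,|\operatorname{Im}z|\le3\delta H\}.$$

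By (12),

$$e^{-cs}y\longrightarrow\big((1+ia_0/N)e^{is/N},\ \delta(1+ia_0)e^{is},\ 1\big).$$

Since $a_0<2$, we have $y\in\Omega$ for small $\varepsilon$. By (13), $x-aGx=y-a\varepsilon e^{cs}w\nu$. The coefficient $a\varepsilon e^{cs}w$ is nonnegative and is positive only when $\nu^Ty=0$. Therefore

$$P_\Omega(x-aGx)-x=ax'. \tag{14}$$

*Step 4) The multiplier.* By (12), $\arg X(s)$ increases by $2\pi$ in each period, and its derivative tends uniformly to $1/N$. There is therefore a $C^1$ function $b$ on the circle with

$$b(\arg X(s))=a(s),\qquad 0<b\le\ell,\qquad |b'|\le N\ell.$$

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1/4]$ and equals one on $[1/2,\infty)$. We have $H>0$ on $\Omega\setminus\{0\}$, so we may define

$$\mu(x)=1+\chi(|X|/H)\big(b(\arg X)-1\big),\qquad\mu(0)=1.$$

This function is $C^1$ on $\{H>0\}$ and lies between a positive constant and $\ell$. It satisfies $\mu(x(s))=a(s)$.

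Put $F(x)=\mu(x)Gx$. By (14), the time change $ds/dt=a(s)$ makes $x(s)$ a trajectory of (1). It diverges exponentially, because $c>0$ and $\min a>0$. Both $F$ and $P_\Omega$ are positively homogeneous, so every positive multiple of this trajectory is also a trajectory.

*Step 5) The Lipschitz constant.* By homogeneity, it suffices to bound

$$\nabla F=\mu G+(Gx)\nabla\mu^T$$

on $\Omega\cap\{H=1\}$. There $|X|\le5$ and $|z|\le5N^{-2}$. For sufficiently small $\varepsilon$,

$$G=\operatorname{diag}(0,-i,0)+O(N^{-1}).$$

Here and below the implied constants are absolute. If $|X|\le1/4$, then $\nabla\mu=0$. Otherwise, with the unit vector $e=(iX/|X|,0,0)$,

$$Gx=-\frac{|X|}{N}e+O(N^{-2}),\qquad
\nabla\mu=\frac{\chi b'}{|X|}e+O(1).$$

Consequently,

$$\nabla F=\mu\operatorname{diag}(0,-i,0)-\frac{\chi b'}{N}ee^T+O(N^{-1}).$$

The first two terms act on orthogonal subspaces, and each has norm at most $\ell$. Hence $\|\nabla F\|\le\ell+O(N^{-1})\le L$ once $N$ is large. Since $\Omega\setminus\{0\}$ is convex and $F$ is continuous at zero, $F$ is $L$-Lipschitz on $\Omega$. This proves 1).

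*Step 6) The box.* Delete the last coordinate, set $H=1$ in the formula for $\mu$, and take $c=0$. The remaining matrix $G$ is still strongly monotone, and $x(s)$ is now periodic. In Step 3, replace $\nu^Tx$ by the affine function

$$\varepsilon\operatorname{Re}X+\operatorname{Re}z+h\delta,$$

and replace $\nu^Tx'$ by its derivative along the curve. Introduce the orthonormal coordinates

$$v_1=\frac{\operatorname{Re}z+\varepsilon\operatorname{Re}X}{\sqrt{1+\varepsilon^2}},\quad v_2=\operatorname{Im}z,\quad
v_3=\frac{\operatorname{Re}X-\varepsilon\operatorname{Re}z}{\sqrt{1+\varepsilon^2}},\quad v_4=\operatorname{Im}X.$$

Let $\Omega$ be the box

$$-\frac{h\delta}{\sqrt{1+\varepsilon^2}}\le v_1\le3\delta,\qquad |v_2|\le3\delta,\qquad |v_3|,|v_4|\le3.$$

The lower bound on $v_1$ says precisely that the affine function is nonnegative. For small $\varepsilon$, the point $y$ satisfies the other bounds strictly, so (14) holds as before.

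We still have $|X|\le5$ and $|z|\le5\delta$ on $\Omega$, so the estimates of Step 5 apply. The multiplier is now $C^1$ on $R^4$, and the time change gives a periodic trajectory. This proves 2). $\square$

*Remark 4:* Part 1) disproves the Lyapunov stability assertion of [9]. This remains so if its hypotheses are imposed on the whole space. Extend $\mu$ to a Lipschitz function on the unit sphere with the same bounds, and keep it constant along rays. Then $F$ is strongly pseudomonotone and Lipschitz on $R^5$, possibly with a larger constant.

*Remark 5:* Let $\kappa^*$ be the supremum of the numbers that can replace $1.05$ in Corollary 1. That corollary and part 2) of Theorem 3 give $1.05\le\kappa^*<\infty$.

## V. ILLUSTRATIVE EXAMPLES

Let $J$ denote the rotation of $R^2$ through a right angle.

*Example 1:* In [1, Example 2], random sampling suggested $\gamma=11$ and $L=5$ for

$$F(x)=\begin{pmatrix}0.5x_1x_2-2x_2-10^7\\-4x_1+0.1x_2^2-10^7\end{pmatrix}$$

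on the unit disk centered at $(2,2)^T$. Lemma 2 excludes these constants. Explicitly, $x=(2,2)^T$ and $y=(2.5,1.5)^T$ satisfy

$$F(x)^T(y-x)=2.8,\qquad F(y)^T(y-x)=4.325<5.5=11\|y-x\|^2.$$

*Example 2:* Corollary 1 covers mappings that are neither monotone nor gradients. Choose a $C^1$ function $\phi$ such that $\phi(r)=r$ near zero, $r\le\phi(r)\le1.04r$, $|\phi'|\le1.04$, and $\phi'(r_0)=-1$ for some $r_0>0$. Let

$$F(x)=\frac{\phi(\|x\|)}{\|x\|}(I+0.1J)x.$$

We may take $\gamma=1$ and $L=1.04\sqrt{1.01}<1.05$. The Jacobian is asymmetric near zero, and its quadratic form in the radial direction is negative at radius $r_0$. Nevertheless, (1) is globally exponentially stable on every nonempty closed convex set, for every $\alpha>0$.

*Example 3:* Consider a mapping of the type used in [6] and [7],

$$F(x)=(e^{-\|x\|^2}+0.2)(I+100J)x.$$

We may take $\gamma=0.2$ and $L=1.2\sqrt{10001}$. The earlier step-size bound is $4\gamma/L^2\approx5.6\times10^{-5}$. Theorem 2 gives exponential stability for all $\alpha<1/L\approx8.3\times10^{-3}$, a range about 150 times larger.

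## VI. CONCLUDING REMARKS

For continuously differentiable strongly pseudomonotone mappings, stability for every step size holds under the nonempty condition $L\le1.05\gamma$, but it fails in general. For scaled monotone mappings, the exact dimension-independent threshold is $\alpha L=1$, regardless of the pseudomonotonicity modulus.

We have not determined $\kappa^*$, and we do not claim that (6) is optimal. The endpoint $\alpha L=1$ and the exact thresholds in dimensions two and three are also unsettled. The main remaining question is whether a step-size bound depending only on $L$ suffices for all strongly pseudomonotone mappings, without the factorization in Definition 3.
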